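# The Exact Excess Loss of Active Learning in Heteroscedastic Noise with Light or Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner divides $n$ observations among finitely many options in order to estimate all their means equally well. Antos, Grover and Szepesvári showed that, for bounded observations, the loss of their algorithm GAFS-MAX exceeds that of the best fixed allocation by $\tilde O(n^{-3/2})$. They conjectured that this rate is optimal. We prove that the excess loss of the same algorithm is at most $O(n^{-2})$ whenever the variances are finite and positive, and we identify its leading term. For distributions with densities and finite fourth moments, $n^2$ times the excess loss converges to an explicit constant. If some option has an infinite fourth moment, the excess loss is eventually negative, has larger order than $n^{-2}$, and is asymptotic to an explicit functional of the tails.

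*Key words:* active learning, heteroscedastic noise, heavy tails, sequential allocation, second-order asymptotics

## 1. Introduction

Suppose that an operator must report the mean response time of each of several servers, and can afford only a limited number of test requests. An erratic server needs more tests than a steady one, so it is natural to send each test to the server whose estimated error is largest. However, response times often have heavy tails. Their sample variances then converge slowly, and one observation can redirect much of the remaining budget. One would expect adaptive allocation to be costly in this situation. We show that it is eventually more accurate than the fixed allocation computed from the true variances.

We use the model of Antos, Grover and Szepesvári [1]. There are $K\ge2$ options. The $t$-th observation of option $k$ is $X_{kt}\sim\mathcal D_k$, with mean $\mu_k$ and variance $\sigma_k^2$, and all observations are independent. In trial $m$ the learner selects an option $I_m$ on the basis of the past. After $n$ trials, option $k$ has been selected $T_{kn}$ times and has sample mean $\hat\mu_{kn}$. The losses are
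$$L_{kn}=\mathbb E\big[(\hat\mu_{kn}-\mu_k)^2\big],\qquad L_n=\max_k L_{kn}.$$
Put $\Sigma^2=\sum_j\sigma_j^2$ and $\lambda_k=\sigma_k^2/\Sigma^2$. Up to rounding, the best fixed allocation gives $n\lambda_k$ observations to option $k$ and has loss $L_n^*=\Sigma^2/n$. The excess loss is $L_n-L_n^*$.

The main theorem of [1] states that $L_n\le L_n^*+\tilde O(n^{-3/2})$ for GAFS-MAX when the observations are bounded. This rate reflects the fluctuations of $T_{kn}/n$, which have order $n^{-1/2}$. But the maximum in $L_n$ is taken after the expectation, so these fluctuations can cancel. We compute what remains after the cancellation, including the case in which the sample variances themselves have infinite variance.

## 2. The Algorithm

Let $V_k(t)$ be the sum of squared deviations of $X_{k1},\dots,X_{kt}$ from their average. The *index* of option $k$ is its estimated loss:
$$R_k(t)=V_k(t)/t^2,\qquad R_{km}=R_k(T_{km}).$$
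We recall the algorithm of [1], which has a parameter $\alpha>0$.

> **Algorithm GAFS-MAX**
>
> Select every option once. Then, in trial $m+1$:
>
> 1. If $\min_kT_{km}<\alpha\sqrt m+1$, make a *forced* selection of an option with the smallest count.
> 2. Otherwise select an option with the largest index. If all indices vanish, take one with the smallest count.

Ties are broken deterministically. The proofs apply to every deterministic rule with the following properties, for some $c_0,C_0>0$ and all $m\ge K$.

- **(F1)** $T_{jm}\ge c_0\sqrt m$ for every $j$.
- **(F2)** If $I_{m+1}=j$, then either $R_{jm}=\max_iR_{im}$ (the selection is *greedy*) or $T_{jm}\le C_0\sqrt m$.

For GAFS-MAX, (F2) is immediate and (F1) is proved in Appendix A.

## 3. Main Results

Assume that all variances are finite and positive. Given an option $j$ and $y\ge0$, write $\lambda=\lambda_j$ and let $\xi\in[\lambda,1)$ solve $\xi(\xi-\lambda)=y(1-\xi)$. Define
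$$\phi_{kj}(y)=\begin{cases}\dfrac{\lambda^2}{1-\lambda}\Big(\dfrac\xi\lambda-1-\log\dfrac\xi\lambda\Big),&k=j,\\[2mm] y-\lambda\log(1+y/\xi),&k\ne j,\end{cases}$$
and
$$Y_j=\frac{(X_{j1}-\mu_j)^2}{n\Sigma^2},\qquad \Psi_{kn}=\Sigma^2\sum_{j=1}^K\mathbb E\,\phi_{kj}(Y_j).$$
The functions $\phi_{kj}$ are continuous and positive for $y>0$. As $y\to0$,
$$\phi_{kk}(y)\sim\frac{1-\lambda_k}{2\lambda_k^2}\,y^2,\qquad \phi_{kj}(y)\sim\frac{2-\lambda_j}{2\lambda_j^2}\,y^2\quad(j\ne k).\tag{1}$$
As $y\to\infty$, $\phi_{kk}(y)$ has a positive limit, and $\phi_{kj}(y)\sim y$ for $j\ne k$. These relations are locally uniform in $\lambda\in(0,1)$. Hence $\Psi_{kn}/\Sigma^2$ is within constant factors of
$$\Delta_{kn}=\mathbb E\min(Y_k^2,1)+\sum_{j\ne k}\mathbb E\min(Y_j^2,Y_j).$$

**Theorem 1.** *Let $\mathcal P$ be a family of distributions whose variances are bounded away from zero and whose centered squares are uniformly integrable. For every $\theta>0$ there is $C=C(\theta,\mathcal P,K,\alpha)$ such that, for all $\mathcal D_1,\dots,\mathcal D_K\in\mathcal P$, all $k$ and all $n\ge K$, GAFS-MAX satisfies*
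$$|L_{kn}-L_n^*+\Psi_{kn}|\le\theta\,\Psi_{kn}+Cn^{-2}.$$
*In particular, $L_n\le L_n^*+Cn^{-2}$.*

The assumption holds for every fixed problem with finite positive variances. It also holds for every family with variances bounded below and a bounded centered moment of some order above two.

The next result gives the leading term for a fixed problem. Let $X_{jt}^\circ=(X_{jt}-\mu_j)/\sigma_j$. When the fourth moments are finite, let $\gamma_j=\mathbb E(X_{j1}^\circ)^3$ be the skewness and $\beta_j=\mathbb E(X_{j1}^\circ)^4$ the kurtosis, and put
$$\rho_j=\frac{\beta_j}2-\sum_{r\ge1}\frac1r\,\mathbb E\Big(\sum_{t\le r}(X_{jt}^\circ)^2-2r\Big)^+,\qquad h_j=\frac{\beta_j}2-\frac{\rho_j}{\lambda_j}.$$

**Theorem 2.** *Fix a problem with finite positive variances.*

*(a) If some option has an infinite fourth moment, then $L_{kn}-L_n^*\sim-\Psi_{kn}$ for every $k$, and $n^2(L_n-L_n^*)\to-\infty$.*

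*(b) If all options have densities and finite fourth moments, then $n^2(L_{kn}-L_n^*)\to\Sigma^2c_k^*$, where*
$$c_k^*=\frac{1-\lambda_k}{\lambda_k}\big(5+2(3-\lambda_k)\gamma_k^2\big)-\sum_j(1-\lambda_j)\beta_j+h_k-\sum_j\lambda_jh_j .$$

If some variances vanish, the forced selections waste about $\sqrt n$ trials. Appendix A shows that the excess loss is then at most $O(n^{-3/2})$, again assuming only finite variances.

The proof has two parts. First we expand the loss when all observations are $o(\sqrt n)$. Here the main task is to find how far the largest index lies above the others, and we do this by comparison with a queue.

Then we add one observation of order $\sqrt n$ or larger. The following calculation suggests why this does no harm. Suppose that option $k$ produces a very large deviation $x$ near trial $un$. It receives almost all remaining trials, and ends with about $n(1-(1-\lambda_k)u)$ observations. Summed over its possible positions, the contribution of $x^2$ to the loss is about
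$$\frac{x^2}n\int_0^1\frac{\lambda_k\,du}{(1-(1-\lambda_k)u)^2}=\frac{x^2}n .\tag{2}$$
This is exactly its contribution to $L_n^*$. Since (2) has no slack, we will need it with a sharp error term.

## 4. Proof

Section 4.1 collects the tools, and Section 4.2 studies the allocation. Section 4.3 treats small observations, Section 4.4 treats one large observation, and Section 4.5 combines the two.

### 4.1. Preliminaries and notation

Shifting an option and rescaling all options by a common factor preserve (F1) and (F2). So we take $\mu_j=0$ and $\Sigma^2=1$, which gives $\sigma_j^2=\lambda_j$. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\mathbb E[U;A]$ for $\mathbb E[U\mathbb I_A]$. Let
$$S_j(t)=\sum_{s\le t}X_{js},\qquad Q_j(t)=\sum_{s\le t}X_{js}^2,\qquad M_j(t)=Q_j(t)-\lambda_jt,$$
so that $V_j(t)=\lambda_jt+M_j(t)-S_j(t)^2/t$. For $a\in\mathbb R^K$ put $(\Pi a)_k=a_k-\sum_j\lambda_ja_j$.

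We use Wald's identities for bounded stopping times and two standard inequalities. If the $U_s$ are i.i.d. and centered, $r\ge2$ and $a>0$, then
$$\mathbb E\max_{t\le m}\Big|\sum_{s\le t}U_s\Big|^r\le C_r\big((m\,\mathbb EU_1^2)^{r/2}+m\,\mathbb E|U_1|^r\big),\tag{3}$$
$$\mathbb E\sup_{t\ge a}\Big(\frac1t\sum_{s\le t}U_s\Big)^2\le\frac{4\,\mathbb EU_1^2}a.\tag{4}$$
The first combines the inequalities of Rosenthal [11] and Doob. The second is Doob's inequality for the backward martingale of averages.

**Lemma 1.** *For a family as in Theorem 1 and every sufficiently small $c_1>0$, we have $\mathbb P(V_j(t)<c_1t)\le Ce^{-ct}$. This also holds conditionally on any one observation.*

*Proof.* The assumptions give $a,q>0$ with $\mathbb P(|X_{j1}-X_{j2}|\ge a)\ge q$ throughout the family. Also $V_j(t)\ge\frac12\sum_{i\le t/2}(X_{j,2i}-X_{j,2i-1})^2$. Discard the pair containing the given observation, and apply Hoeffding's inequality to the number of pairs that differ by at least $a$. □

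**Lemma 2.** *There is $c_2>0$ such that, for all $m\ge K$ and all values of the observations, either $V_k(t)<c_1t$ for some $t\in[c_2\sqrt m,T_{km}]$, or*
$$\frac m{T_{km}}\le C\Big(1+\frac1m\sum_{j\ne k}Q_j(T_{jm})\Big).$$

*Proof.* We may assume that $m$ is large and that $T_{jm}\ge m/K$ for some $j\ne k$. Let $i+1\le m$ be the last trial that selects $j$. Then $i\ge T_{ji}\ge m/(2K)$, so this selection is greedy, and $T_{ki}\ge c_2\sqrt m$ by (F1). If the first alternative fails, then
$$c_1/T_{km}\le R_{ki}\le R_{ji}\le4K^2Q_j(T_{jm})/m^2.\qquad\square$$

Let $\mathcal B$ be the event that $V_k(t)<c_1t$ for some $t\ge c_2\sqrt n$. By Lemma 1,
$$\mathbb E[\hat\mu_{kn}^2;\mathcal B]\le\sum_{t\le n}\mathbb E[X_{kt}^2;\mathcal B]\le Cne^{-c\sqrt n}.\tag{5}$$

A *truncated sequence* is a sequence of normalized problems, indexed by horizons $n\to\infty$, with three properties:

- the $\lambda_j$ converge to positive limits;
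- the squares $X_{j1}^2$ are uniformly integrable;
- $X_{j1}^2\le\delta_nn$ for a bounded sequence $\delta_n$.

Until Section 4.5 we work with such a sequence, and constants may depend on it. In limits, $\lambda_j$ stands for its limiting value. Put
$$\kappa=\sum_j\beta_j,\qquad\varepsilon=\kappa/n.$$
Then $\varepsilon\ge1/n$, and $\varepsilon\to0$ by uniform integrability. Define
$$\chi_j(t)=|M_j(t)|+S_j(t)^2/t+t^4\,\mathbb I\{V_j(t)<c_1t\},$$
$$Z_m=\max_j\max_{t\le T_{jm}}\chi_j(t),\qquad\bar Z_m=\max_j\max_{t\le m}\chi_j(t).$$
Since $V_j(1)=0$, we have $1\le Z_m\le\bar Z_m$. Finally, let $\zeta=Z_n/n$, $\bar\zeta=\bar Z_n/n$ and $S^*=\max_j\max_{t\le n}|S_j(t)|$.

**Lemma 3.** *For $m\le n$, $\mathbb E\bar Z_m^2\le C\kappa m$. For $r\ge2$, $\mathbb E\bar\zeta^r=O(\varepsilon)$ and $\mathbb E(S^*)^r=O(n^{r/2})$. If $r>2$ and $\delta_n\to0$, then $\mathbb E\bar\zeta^r=o(\varepsilon)$.*

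*Proof.* We have $\mathbb E|X_{j1}|^{2r}\le C\kappa(\delta_nn)^{r-2}$. Apply (3) to $M_j$. For the other two terms of $\chi_j$, bound the maximum of their $r$-th powers by the sum over $t$, and use (3) and Lemma 1. This gives
$$\mathbb E\bar Z_m^r\le C_r\big((m\kappa)^{r/2}+m\kappa(\delta_nn)^{r-2}\big).$$
The bound on $S^*$ is another application of (3). □

### 4.2. Bounds on the allocation and the indices

We start with a pathwise bound.

**Lemma 4.** *For $m\ge K$, $|T_{jm}-\lambda_jm|\le CZ_m$ and $m/T_{jm}\le C(1+Z_m/m)$.*

*Proof.* Write $Z=Z_m$ and let $A$ be a large constant. Suppose that trial $i+1\le m$ selects $j$ while $T_{ji}\ge\lambda_ji+AZ$. Then $i\ge AZ$ and the selection is greedy. By (F1), every count $t=T_{li}$ satisfies $t^4>Z$, and hence $V_l(t)\ge c_1t$. Now
$$iR_{ji}\le\frac{\lambda_ji+Z/\lambda_j}{T_{ji}}\le1-(A-1/\lambda_j)\frac Zi .$$
Some option $l$ has $T_{li}\le\lambda_li$. From $c_1/T_{li}\le R_{li}\le R_{ji}\le1/i$ we get $T_{li}\ge c_1i$. Therefore $iR_{li}\ge1-Z/(c_1^2i)$, which contradicts $R_{li}\le R_{ji}$ for large $A$.

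Thus $T_{jm}-\lambda_jm\le AZ+1$ for all $j$. These differences sum to zero, so the first claim follows. The second follows from Lemma 2, whose first alternative implies $Z\ge c_2^4m^2$. □

The imbalance of the indices is measured by the vector
$$\Gamma(m)=m^2\,\Pi(R_{1m},\dots,R_{Km}).$$
By Lemma 4,
$$|\Gamma(m)|/m\le C\max_jmR_{jm}\le C(1+Z_m/m)^3.\tag{6}$$

**Lemma 5.** *There is $\theta_0>0$ such that $\mathbb E[|\Gamma(m)|;Z_m\le\theta_0m]\le C\kappa$ for $K\le m\le n$. Further, $\mathbb E|\Gamma(n)|\le C\kappa$.*

*Proof.* Fix a small $\theta>0$, on which the constants in (7)–(11) will not depend. Let $G=\{Z_m\le\theta^2m\}$, and call the last $r_0=\lfloor\theta m\rfloor$ trials the *window*. The event $G$ is empty unless $m\ge\theta^{-2}$. On $G$, Lemma 4 shows that all counts in the window are $\lambda_jm(1+O(\theta))$, that all selections there are greedy, and that every option is selected there.

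If option $j$ has count $t$ and produces the observation $x$, then
$$(t+1)^2\big(R_j(t+1)-R_j(t)\big)=\frac t{t+1}\Big(x-\frac{S_j(t)}t\Big)^2-\frac{2t+1}{t^2}V_j(t).$$
Hence, on $G$ and in the window, $m^2R_j$ changes by an amount between $\underline w(x)$ and $\overline w(x)$, where
$$\underline w(x),\ \overline w(x)=\frac{x^2-2\lambda_j}{\lambda_j^2}\mp C\theta(1+x^2).\tag{7}$$
In particular, a selection lowers an index by at most $C/m^2$.

A greedy selection cannot increase the second largest index. Each option had the largest index just before its last selection, so its final index is at least the final second largest index minus $C/m^2$. Define the *lead* of option $j$ by $g_j(i)=m^2(R_{ji}-\max_{l\ne j}R_{li})^+$. We have shown that
$$\Gamma(m)=\Pi g(m)+O(1)\quad\text{on }G.\tag{8}$$

Fix $j$. Let $X_i'$ be the observation of trial $i$ if $I_i=j$, and an independent draw from $\mathcal D_j$ otherwise. The $X_i'$ are i.i.d., and $(X_i',\dots,X_m')$ is independent of $I_i$. For $w\in\{\underline w,\overline w\}$ put
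$$\omega_i(w)=\Big(\min_{i\le l\le m}\sum_{s=i}^lw(X_s')\Big)^+,\qquad\Omega(w)=\sum_{i=m-r_0+1}^m\mathbb I\{I_i=j\}\,\omega_i(w).$$
Backward induction on $m_1$ gives
$$\sum_{i=m_1}^m\omega_i(w)=\max_{m_1\le i\le m+1}\sum_{s=i}^mw(X_s').\tag{9}$$

Let $m_1,\dots,m$ be the final run of selections of $j$, possibly empty. Trial $m_1-1$ selected another option greedily, so $g_j(m_1-1)\le C$. During the run, the lead is updated by adding the increment of $m^2R_j$ and taking the positive part. Thus $g_j(m)$ is at least (9) with $w=\underline w$, and at most $C$ plus (9) with $w=\overline w$.

Moreover, if $i$ is in the window, $I_i=j$ and $\omega_i(\underline w)>0$, then the lead stays positive from trial $i$ on, so $i\ge m_1$. Consequently
$$\Omega(\underline w)\le g_j(m)\le C+\Omega(\overline w)\quad\text{on }G.\tag{10}$$

Let $\nu(x)$ be the first time at which a random walk with steps distributed as $-w(X_{j1})$ exceeds $x$. Take this walk independent of $X_{j1}$. Then $\omega_{m-r}(w)$ has the law of $\int_0^{w(X_{j1})^+}\mathbb I\{\nu(x)>r\}\,dx$. With $F(r)=\mathbb E[T_{jm}-T_{j,m-r}]$, summation over $r$ yields
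$$\mathbb E\,\Omega(w)=\mathbb E\int_0^{w(X_{j1})^+}\mathbb E\,F(\nu(x)\wedge r_0)\,dx.\tag{11}$$
The steps are bounded above and have mean $1/\lambda_j+O(\theta)$. So $\mathbb E\nu(x)\le C(x+1)$ by Wald's identity. Since $F(r)\le r$, (11) is at most $C\kappa$. This proves the first claim. The second follows from it, (6) and Lemma 3. □

We can now show that the allocation has a small bias.

**Lemma 6.** *For $m\le n$, $|\mathbb ET_{km}-\lambda_km|\le C\kappa$.*

*Proof.* We may assume $m\ge K$. Put $\zeta_m=Z_m/m$ and
$$d_j=\frac{T_{jm}}{\lambda_jm}-1,\qquad z_j=\frac{M_j(T_{jm})}{\lambda_j^2m},\qquad W_j=\frac{S_j(T_{jm})}{\lambda_j\sqrt m},\qquad q_j=d_j^2-2d_jz_j-\frac{W_j^2}{\lambda_jm}.$$
Each of $|d|$, $|z|$ and $|W|^2/m$ is at most $C\zeta_m$. We have the identity
$$mR_{jm}=\frac1{1+d_j}+\frac{z_j}{(1+d_j)^2}-\frac{W_j^2}{\lambda_jm(1+d_j)^3}.$$
Expand in $d_j$ and apply $\Pi$, noting that $\Pi d=d$. This gives
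$$e:=d-\Pi z=\Pi q-\Gamma(m)/m+O\big(\zeta_m^3+\zeta_m|W|^2/m\big).\tag{12}$$
The expansion proves (12) for small $\zeta_m$. For the remaining values, all its terms are $O(\zeta_m^3)$ by (6).

On $\{\zeta_m\le\theta_0\}$ use (12), and on the complement use $|e|\le C\zeta_m\le C\zeta_m^2$. Lemmas 3 and 5, with $\mathbb E|W|^2\le C$, give $\mathbb E|e|\le C\kappa/m$. Finally, $\mathbb Ez=0$ by Wald's identity. □

Call a truncated sequence *convergent* if there are fixed distributions $\mathcal D_j^\infty$, with densities and finite fourth moments, for which the following holds. The law of option $j$ is the image, under an affine map tending to the identity, of a law with density at most $1+o(1)$ relative to $\mathcal D_j^\infty$. Moments up to order four then converge.

**Lemma 7.** *Let $\delta_n\to0$.*

*(a) If $\kappa\to\infty$, then $\mathbb E\Gamma(n)=\Pi\beta/2+o(\kappa)$.*

*(b) If the sequence is convergent, then $\mathbb E\Gamma(n)\to\Pi h$, with $h$ computed from the limiting distributions.*

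*Proof.* Part (b) is a renewal argument, given in Appendix B. For (a) we evaluate (11) at $m=n$. Lemma 6 gives $F(r)=\lambda_jr+O(\kappa)$.

Only values $x\le C\delta_nn=o(r_0)$ occur in (11). Let $U$ be the position of the walk after $r_0$ steps. At time $\nu(x)\wedge r_0$ its position lies between $x-(x-U)^+$ and $x+C$, and
$$\mathbb E(x-U)^+\le\frac{\operatorname{Var}U}{4(\mathbb EU-x)}\le C\kappa .$$
Wald's identity and the earlier bound $\mathbb E\nu(x)\le C(x+1)$ therefore give
$$|\mathbb EF(\nu(x)\wedge r_0)-\lambda_j^2x|\le C\theta x+C\min(x+1,\kappa).$$
Since $\kappa\to\infty$, uniform integrability implies $\mathbb E[(1+X_{j1}^2)\min(1+X_{j1}^2,\kappa)]=o(\kappa)$. So, for both choices of $w$,
$$\mathbb E\,\Omega(w)=\beta_j/2+O(\theta\kappa)+o(\kappa).$$

It remains to remove the restriction to $G$. Lemma 3 gives $\mathbb P(G^c)=o(\varepsilon)$. By (9), (3) and $\mathbb Ew(X_{j1})<0$, we have $\mathbb E\,\Omega(w)^2\le Cn\kappa$. Hence $\mathbb E[\Omega(w);G^c]=o(\kappa)$. Also $\mathbb E[|\Gamma(n)|;G^c]=o(\kappa)$ by (6) and Lemma 3. Combine (8) and (10), and let $\theta\to0$. □

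### 4.3. The loss when all observations are small

**Lemma 8.** *Let $\delta_n\to0$. Then $L_{kn}=1/n+O(\kappa/n^2)$. In both cases of Lemma 7,*
$$n^2\Big(L_{kn}-\frac1n\Big)=\frac{1-\lambda_k}{\lambda_k}\big(5+2(3-\lambda_k)\gamma_k^2\big)-\sum_j(1-\lambda_j)\beta_j+\mathbb E\Gamma_k(n)+o(\kappa).$$

*Proof.* Use the notation of Lemma 6 at $m=n$, and write $\lambda=\lambda_k$ and $\Gamma=\Gamma(n)$. Put
$$\Xi=\zeta^2+\zeta^5+(|W|^2+|\Gamma|)/n,\qquad\Xi'=\Xi\min(\zeta,1).$$
By (12), $|e|\le C\min(\Xi,\zeta)$. So replacing $d$ by $\Pi z$ in a quadratic term costs $O(\Xi')$. Let $q'$ be $q$ after this replacement.

We have $n\hat\mu_{kn}^2=W_k^2/(1+d_k)^2$, $\mathbb EW_k^2=1+\mathbb Ed_k$ and $\mathbb Ez=0$. By Lemma 4, $(1+d_k)^{-2}=1-2d_k+3d_k^2+O(\Xi')$. Therefore
$$\begin{aligned}nL_{kn}-1={}&-2\,\mathbb E[W_k^2(\Pi z)_k]+\mathbb E\big[(1-2W_k^2)\big((\Pi q')_k-\Gamma_k/n\big)\big]\\&+3\,\mathbb E[W_k^2(\Pi z)_k^2]+O\big(\mathbb E[(1+W_k^2)\Xi']\big).\end{aligned}\tag{13}$$

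*A change of measure.* For fixed $b\in\mathbb R$, let $\mathbb P_b$ give the observations of option $k$ the density $\exp(bx/(\lambda\sqrt n)-\psi)$ relative to $\mathcal D_k$. Here $\psi=(1+o(1))b^2/(2\lambda n)$ is the normalizing constant. The density is $1+o(1)$ uniformly, and equals $1+bx/(\lambda\sqrt n)+O((1+x^2)/n)$. Hence
$$\mathbb E_bX_{k1}=\frac{b+o(1)}{\sqrt n},\qquad\mathbb E_bX_{k1}^2-\lambda=b\gamma_k\sqrt{\lambda/n}+O(\varepsilon).\tag{14}$$

Since $\gamma_k^2\le\kappa$, these drifts contribute $O(1)$ to $S_k(t)^2/t$ and $O(\sqrt{n\kappa})$ to $M_k(t)$. So the bounds of Lemma 3 at horizon $n$ hold under $\mathbb P_b$. After centering and rescaling, the tilted problems form a truncated sequence with kurtoses $(1+o(1))\beta_j$, and both cases of Lemma 7 are preserved. Thus $\mathbb E_b|\Gamma|=O(\kappa)$, and in those two cases $\mathbb E_b\Gamma=\mathbb E\Gamma+o(\kappa)$.

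It follows that $\mathbb E_b\Xi=O(\varepsilon)$. By (6), $\Xi'\le\theta\Xi+C_\theta\zeta^5$ for every $\theta>0$, so $\mathbb E_b\Xi'=o(\varepsilon)$.

Let $\Phi$ be determined by the first $n$ trials, with $|\Phi|\le C\Xi$. The quantity $T_{kn}\psi=(1+d_k)(b^2/2+o(1))$ is bounded, so the likelihood ratio identity gives
$$\mathbb E[e^{bW_k}\Phi]=\mathbb E_b[e^{T_{kn}\psi}\Phi]=e^{b^2/2}\,\mathbb E_b\Phi+o(\varepsilon).\tag{15}$$
Taking $b=\pm1$ shows that $\mathbb E[(1+W_k^2)\Xi]=O(\varepsilon)$ and that the remainder in (13) is $o(\varepsilon)$.

For $0<b\le1$ we have $|2(\cosh bw-1)/b^2-w^2|\le2b^2\cosh w$. Insert this in (15), and let first $n\to\infty$ and then $b\to0$. We obtain the rule
$$\mathbb E_b\Phi=A+Bb^2+o(\varepsilon)\ \text{ for each }b\quad\Longrightarrow\quad\mathbb E[W_k^2\Phi]=A+2B+o(\varepsilon),\tag{16}$$
where $A$ and $B$ may depend on $n$.

*The quadratic terms.* Put $g=\gamma_k^2/\lambda$. Martingales belonging to different options are orthogonal, because they never move in the same trial. Wald's second identity and (14) give, up to errors $o(\kappa)$,
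$$n\,\mathbb E_b[z_iz_j]=\mathbb I\{i=j\}\frac{\beta_j-1}{\lambda_j}+\mathbb I\{i=j=k\}\,b^2g,\qquad\mathbb E_bW_j^2=1+\mathbb I\{j=k\}\,b^2.$$
Set $D=(\beta_k-1)(1/\lambda-2)+\sum_j\lambda_j(\beta_j-1)$. With the same accuracy,
$$\begin{aligned}n\,\mathbb E_b(\Pi z)_k^2&=D+b^2(1-\lambda)^2g,\\ n\,\mathbb E_b(\Pi q')_k&=\sum_j\beta_j-\frac{\beta_k}\lambda-b^2(1-\lambda)\Big(g+\frac1\lambda\Big).\end{aligned}\tag{17}$$

*The linear term.* Consider the martingales $S_k(T_{km})^2-\lambda T_{km}$ and $M_j(T_{jm})$. They are orthogonal for $j\ne k$. For $j=k$, a selection of $k$ at count $t$ contributes the conditional covariance $2S_k(t)\,\mathbb EX_{k1}^3+\operatorname{Var}X_{k1}^2$. Also, with $T=T_{kn}$, we have $\mathbb E\sum_{t<T}S_k(t)=\mathbb E[TS_k(T)]$, since the difference is the stopped martingale $\sum_{t\le T}tX_{kt}$. After normalization,
$$\mathbb E[W_k^2z_j]=\mathbb E[d_kz_j]+\mathbb I\{j=k\}\Big(\frac{(\beta_k-1)(1+\mathbb Ed_k)}{\lambda n}+\frac{2\gamma_k}{\sqrt{\lambda n}}\,\mathbb E[d_kW_k]\Big).$$
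From $d=\Pi z+e$ we get $\mathbb E[d_kW_k]=(1-\lambda+o(1))\gamma_k/\sqrt{\lambda n}+O(\varepsilon)$. Hence
$$n\,\mathbb E[W_k^2(\Pi z)_k]=D+\frac{1-\lambda}\lambda(\beta_k-1)+2(1-\lambda)^2g+o(\kappa).\tag{18}$$

All terms of (13) are now seen to be $O(\varepsilon)$, which is the first claim. In the cases of Lemma 7, (16)–(18) show that $n$ times (13) equals
$$D-\frac{2(1-\lambda)}\lambda(\beta_k-1)+\frac{\beta_k}\lambda-\sum_j\beta_j+\frac{4(1-\lambda)}\lambda+2(1-\lambda)(3-\lambda)g+\mathbb E\Gamma_k+o(\kappa).$$
Substituting $D$ gives the second claim. □

### 4.4. The effect of one large observation

Here $\delta_n$ need only be bounded. Fix $j$ and $k$. Let $\hat\mu^{(s)}$ and $T^{(s)}$ be the final estimate and count of option $k$ when $X_{js}$ is replaced by a number $x$. Quantities without a superscript refer to the unchanged observations. Put
$$H_j(x)=\sum_{s=1}^n\mathbb E\big[(\hat\mu^{(s)})^2-\hat\mu_{kn}^2\big],\qquad y=x^2/n.$$

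**Lemma 9.** *For fixed $\delta>0$, uniformly over $y\ge\delta$,*
$$H_j(x)=y-(1+o(1))\phi_{kj}(y)+O\big(y\varepsilon+\sqrt{y\varepsilon}\big).$$

*Proof.* By passing to subsequences, it suffices to treat sequences $x=x_n$ for which $y$ converges in $[\delta,\infty]$. The implied constant will not depend on the choice of $x_n$. Write $\lambda=\lambda_j$.

*Case 1: $y$ has a finite limit.* By Lemmas 1–3, all moments of $n(\hat\mu^{(s)})^2$ and $n\hat\mu_{kn}^2$ are bounded, uniformly in $s$. Also $\bar\zeta\to0$ in probability.

Let $s/n\to\lambda u$. If $u>1$, the probability that $x$ is observed tends to zero. If $0<u<1$, then $x$ is observed in trial $un+o_{\mathbb P}(n)$, when the counts are $\lambda_iun+o_{\mathbb P}(n)$. With probability tending to one all later selections are greedy, and uniformly over the later counts,
$$nR_i(t)=f_i(t/n)+o_{\mathbb P}(1),\qquad f_i(a)=\frac{\lambda_i}a+\mathbb I\{i=j\}\frac y{a^2}.$$

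Let $a$ be a limit point of the final allocation ratios as these errors tend to zero. The $f_i$ are strictly decreasing. By considering the last selection of each option, we find
$$\sum_ia_i=1,\qquad a_i\ge\lambda_iu,\qquad a_i>\lambda_iu\ \Longrightarrow\ f_i(a_i)=\max_lf_l(a_l).$$
These conditions have at most one solution. Indeed, two solutions with $a_i>a_i'$ and $a_l<a_l'$ would give $f_i(a_i)\ge f_l(a_l)>f_l(a_l')\ge f_i(a_i')>f_i(a_i)$. With $u_0=(1-\xi)/(1-\lambda)$ we have $f_j(\xi)=1/u_0$, and the solution is
$$a_j=\min\big(\xi,\,1-(1-\lambda)u\big),\qquad a_i=\lambda_i\max(u,u_0)\quad(i\ne j).$$

Thus $T^{(s)}/n\to a_k$ in probability. By Kolmogorov's inequality and the moment bounds, we may replace $T^{(s)}$ by $\lfloor a_kn\rfloor$ to obtain $n\,\mathbb E(\hat\mu^{(s)})^2\to f_k(a_k)$. Likewise $n\,\mathbb E\hat\mu_{kn}^2\to1$. Dominated convergence gives
$$H_j(x)\to\lambda\int_0^1\big(f_k(a_k)-1\big)\,du=\begin{cases}\lambda\log(1/u_0),&k\ne j,\\[1mm]\dfrac\lambda{1-\lambda}\Big(\lambda\log\dfrac\xi\lambda+\dfrac y\lambda-\dfrac y\xi\Big),&k=j.\end{cases}$$
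By the equation defining $\xi$, both expressions equal $y-\phi_{kj}(y)$.

*Case 2: $y\to\infty$ and $j\ne k$.* Condition on the options other than $k$. Lemma 2, (4) and (5) give $\mathbb E(\hat\mu^{(s)})^2\le C(1+y)/n$ for all $s$. For $s>\theta n$ we also have $T^{(s)}\ge T_{k,s-1}$, so Lemmas 3 and 4 give $\mathbb E(\hat\mu^{(s)})^2\le C_\theta/n$. Hence $|H_j(x)|\le C_\theta+C\theta y$ for every $\theta>0$. So $H_j(x)=o(y)$, which is the claim because $\phi_{kj}(y)\sim y$.

*Case 3: $y\to\infty$ and $j=k$.* This is the quantitative form of (2), and it is proved in Appendix C. □

### 4.5. Bounding the loss: proof of Theorems 1 and 2

*Proof (Theorem 1).* For bounded $n$, all quantities in the theorem are bounded uniformly over $\mathcal P$. So it suffices to show that every sequence of problems from $\mathcal P$, with horizons $n\to\infty$, has a subsequence along which
$$L_{kn}-L_n^*=-\Psi_{kn}+o(\Delta)+O(n^{-2}),\qquad\Delta=\Delta_{kn}.\tag{19}$$
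We may assume that $k$ is fixed, that the problems are normalized, and that the $\lambda_j$ converge.

Fix $\delta\in(0,1)$, and call an observation *large* if its square exceeds $\delta n$. Put
$$p_j=\mathbb P(X_{j1}\text{ is large}),\qquad\eta_j=\mathbb E[X_{j1}^2;X_{j1}\text{ is large}],\qquad p=\sum_jp_j,\qquad\eta=\sum_j\eta_j.$$
With constants that may depend on $\delta$,
$$np\le C\eta\to0,\qquad n^{-2}+p+\frac1n\sum_{j\ne k}\eta_j\le C\Delta.$$
Among the first $n$ observations of each option, let $N''$ count the large ones of option $k$, and $N'$ those of the other options. Let $N=N'+N''$.

*Two or more large observations.* Outside $\mathcal B$, Lemma 2 gives
$$T_{kn}\ge a:=\frac{cn^2}{n+\sum_{j\ne k}Q_j(n)}.$$
For $r=1,2$ and $j\ne k$, we have $\mathbb P(N'\ge r)\le(np)^r$ and $\mathbb E[X_{js}^2;N'\ge r]\le(np)^r+\eta_j(np)^{r-1}$. Hence
$$\mathbb E[1/a]\le C/n,\qquad\mathbb E[1/a;N'\ge r]\le C(np)^{r-1}\Delta.\tag{20}$$

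Replace each large observation of option $k$ by an independent draw conditioned not to be large. The new sequence is i.i.d. and independent of $(N',N'',a)$, and its squared mean is $O(\eta p)=o(1/n)$. So (4) controls its averages. For $a\le t\le n$, the squared change in the average is at most
$$4N''\sum_{s\le n}\frac{X_{ks}^2\,\mathbb I\{X_{ks}\text{ is large}\}}{\max(s,a)^2}.$$
Conditionally on the other options, the expectation of $\hat\mu_{kn}^2$ over $\{N\ge2\}\setminus\mathcal B$ is therefore at most
$$\frac Ca\Big(\mathbb I\{N'\ge2\}+(np+\eta)\big(\mathbb I\{N'\ge1\}+np\big)\Big).$$
By (20) and (5), $\mathbb E[\hat\mu_{kn}^2;N\ge2]=o(\Delta)$.

*At most one large observation.* Use tildes for the problem in which every observation is conditioned not to be large. Then
$$\tilde\mu_j^2\le C\eta p,\qquad\tilde\Sigma^2=1-\eta+O(p).$$
After normalization these problems form a truncated sequence, with $\varepsilon/n\le C\Delta$.

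Let $\ell_0$ be the second moment, about zero, of the estimate of option $k$ in the conditioned problem. Let $\ell_{js}(x)$ be the same moment when $X_{js}$ is replaced by $x$. Then
$$\mathbb E[\hat\mu_{kn}^2;N\le1]=\mathbb P(N\le1)\,\ell_0+\sum_j\frac{\mathbb P(N=0)}{1-p_j}\int_{x^2>\delta n}\sum_{s\le n}\big(\ell_{js}(x)-\ell_0\big)\,\mathcal D_j(dx).\tag{21}$$

In a truncated sequence, the identity $\mathbb ES_k(T_{kn})=0$ and Lemmas 3 and 4 give
$$|\mathbb E\hat\mu_{kn}|\le C\,\mathbb E[S^*\zeta(1+\zeta)]/n\le C\sqrt{\varepsilon/n}.$$
Thus $\ell_0=\tilde L_{kn}+o(\Delta)$. Also $\ell_0=O(1/n)$.

Lemma 9 implies $\sum_s\mathbb E(\hat\mu^{(s)})^2\le Cy$. By the Cauchy–Schwarz inequality, the integrand in (21) is therefore
$$\tilde\Sigma^2H_j\big((x-\tilde\mu_j)/\tilde\Sigma\big)+O(|\tilde\mu_kx|).$$
Apply Lemma 9 and integrate. The term $y$ contributes $\eta_j/n+O(\eta p/n)$. Normalization changes $\phi_{kj}$ by a factor $1+o(1)$, uniformly over large $x$. The error terms contribute
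$$O\big(\eta\varepsilon/n+\sqrt{p\eta\varepsilon/n}+\eta p\big)=o(\Delta).$$
So the integral equals $\eta_j/n-\mathbb E[\phi_{kj}(Y_j);Y_j>\delta]+o(\Delta)$.

Replacing the probability factors in (21) by one costs $O(np^2+p\eta)+o(\Delta)=o(\Delta)$. Since $L_n^*=\tilde L_n^*+\eta/n+O(p/n)$, we obtain
$$L_{kn}-L_n^*=\tilde L_{kn}-\tilde L_n^*-\sum_j\mathbb E[\phi_{kj}(Y_j);Y_j>\delta]+o(\Delta).\tag{22}$$

*Conclusion.* Equation (22) holds for every fixed $\delta$. By a diagonal argument, it also holds for some $\delta=\delta_n\to0$ with $n\delta_n\to\infty$. Lemma 8 applies to the resulting truncated sequence, whose kurtoses satisfy
$$\beta_j/n^2=(1+o(1))\,\mathbb E[Y_j^2;Y_j\le\delta_n]/\lambda_j^2.$$
Pass to a subsequence on which $\kappa$ is bounded or tends to infinity.

If $\kappa$ is bounded, then $\tilde L_{kn}-\tilde L_n^*$ and $\mathbb E[\phi_{kj}(Y_j);Y_j\le\delta_n]$ are both $O(n^{-2})$. Then (19) follows from (22).

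Suppose that $\kappa\to\infty$. In the truncated problem, $\mathbb E|X_{k1}|^3\le A^3+(\kappa\,\mathbb E[X_{k1}^2;|X_{k1}|>A])^{1/2}$ for every $A$. So $\gamma_k^2=o(\kappa)$ by uniform integrability. Lemmas 7 and 8 now give
$$n^2(\tilde L_{kn}-\tilde L_n^*)=-\frac{1-\lambda_k}2\beta_k-\sum_{j\ne k}\frac{2-\lambda_j}2\beta_j+o(\kappa).$$
By (1), this means that $\tilde L_{kn}-\tilde L_n^*=-\sum_j\mathbb E[\phi_{kj}(Y_j);Y_j\le\delta_n]+o(\Delta)$. Again (19) follows from (22). □

*Proof (Theorem 2).* In case (a), monotone convergence gives $n^2\Delta_{kn}\to\infty$ for every $k$, so the claim follows from Theorem 1.

In case (b), $\Delta=O(n^{-2})$. Use (22) with $\delta=\delta_n$. The sum there is at most $Cn^{-2}\sum_j\mathbb E[X_{j1}^4;X_{j1}^2>n\delta_n]=o(n^{-2})$. The truncated sequence is convergent, so Lemmas 7(b) and 8 finish the proof. □

## 5. Illustration

We evaluate the formulas in some examples.

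### 5.1. Light tails

Averaging the constants of Theorem 2(b) removes the terms $h_j$:
$$\sum_k\lambda_kc_k^*=\sum_k(1-\lambda_k)\big(5-\beta_k+2(3-\lambda_k)\gamma_k^2\big).$$
This equals $2(K-1)$ for Gaussian options and $16(K-1)/5$ for uniformly distributed options. So the rate $n^{-2}$ of Theorem 1 cannot be improved for GAFS-MAX, even with bounded observations.

If the options are shifts of one symmetric density with finite kurtosis $\beta$, then
$$n^2(L_n-L_n^*)\to(K-1)(5-\beta)\,\Sigma^2 .$$
The sign changes at kurtosis five. For Laplace noise, where $\beta=6$, the algorithm is eventually better than the best fixed allocation.

### 5.2. Heavy tails

Suppose that $x^p\,\mathbb P(|X_{j1}-\mu_j|>x)\to a_j$, where $2<p<4$ and not all $a_j$ vanish. Since $|\phi_{kj}'(y)|\le C\min(y,1)$, integration by parts and dominated convergence give
$$L_n-L_n^*\sim-\frac p2\,\Sigma^{2-p}\,n^{-p/2}\min_k\sum_ja_j\int_0^\infty\phi_{kj}(y)\,y^{-p/2-1}\,dy .$$
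For Student noise with three degrees of freedom, the excess loss thus has order $n^{-3/2}$ and is negative.

In Theorem 1, uniform integrability cannot be replaced by bounds on the variances. Let one option be standard Gaussian. Let the other equal $n^{1/4}$ with probability $n^{-1/2}$, and zero otherwise. With probability bounded away from zero, the second option shows only zeros and is selected only when forced. Hence $L_n\ge cn^{-1/2}$, although both variances are close to one.

## 6. Related Work

The model, the algorithm and the use of Wald's second identity for this problem come from [1]. Carpentier et al. [6] obtained $\tilde O(n^{-3/2})$ bounds for upper-confidence algorithms with sub-Gaussian observations, and removed the dependence on $\min_k\lambda_k$ for Gaussian ones. They also observed that the shapes of the distributions affect the loss. Theorem 2 describes this dependence for GAFS-MAX.

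Aznag, Cummings and Elmachtoub [4, 5] study expected norms of the vector $(\sigma_k^2/T_{kn})_k$. For the maximum norm they prove upper and lower bounds of order $n^{-3/2}$, up to logarithms. Their maximum is inside the expectation, so their lower bounds do not apply to $L_n$. Rates $\tilde O(n^{-2})$ are known for smooth criteria under light tails, namely finite $p$-norms [4] and A-optimal design with a basis of covariates [8]. Those criteria depend only on the counts and cannot fall below their optimal values. The gain in Theorem 2 comes from the dependence between the counts and the sample means.

The closest precedents for our expansions concern sequential estimation of a single mean with a cost per observation. Woodroofe [13], Chow and Martinsek [7], Martinsek [9], and Aras and Woodroofe [2] obtained bounded regret or second-order risk expansions, under at least four moments. The roles of skewness, kurtosis and overshoot constants are familiar from that literature. Martinsek [9, 10] found that the regret can be negative, and related this to the effect of optional stopping on outliers. Here the total budget is fixed, every option must be controlled separately, and the fourth moments may be infinite.

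The recursion for the lead in Lemma 5 is Lindley's recursion. Identity (9) is the last-in-first-out decomposition of a workload, and the resulting bound is of Kingman's type; see [3].

## 7. Conclusions and Future Work

With finite positive variances, the excess loss of GAFS-MAX is at most $O(n^{-2})$. So the rate conjectured in [1] is not optimal for such problems. With densities and four moments we found the coefficient of $n^{-2}$. Without four moments we found the leading term, and the algorithm then eventually improves on $L_n^*$ for every option.

Some questions remain. The constant in Theorem 1 comes from a subsequence argument and is not explicit. For distributions with four moments but no density, we prove $|L_n-L_n^*|=O(n^{-2})$ without identifying a limit. We also do not know the largest gain that an allocation rule can extract from heavy tails.

## A. Forced selections and options with zero variance

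**Lemma 10.** *GAFS-MAX satisfies $\min_jT_{jm}\ge\max(1,\alpha\sqrt m-C)$ for $m\ge K$. In particular, (F1) holds.*

*Proof.* Let $m_1$ be the largest $i\in[K,m]$ such that $i=K$ or trial $i$ was not forced. Then $\min_jT_{jm_1}\ge\alpha\sqrt{m_1}-C$. The later trials raise the smallest count by at least $\lfloor(m-m_1)/K\rfloor$. On the other hand,
$$\alpha(\sqrt m-\sqrt{m_1})\le\alpha\sqrt{m-m_1}\le(m-m_1)/K+\alpha^2K/4.\qquad\square$$

**Proposition 1.** *If all variances are finite and $\Sigma^2>0$, then $L_n\le L_n^*+O(n^{-3/2})$.*

*Proof.* Suppose that $K_0$ options are constant. They have zero loss, and they are selected only when they have the smallest count. Deleting their trials therefore changes the clock by at most a constant factor. It leaves a rule for the other options that satisfies (F1) and (F2).

Let $n'$ be the number of remaining trials among the first $n$. This is a stopping time for the reduced rule. Put $n_1=\lfloor n-K_0(\alpha\sqrt n+2)\rfloor$. Lemma 10 gives $n'\le n_1+C$.

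If $n'<n_1$, then all indices vanished at a time when all counts were at least $\alpha\sqrt n$. As in (5), this event has a negligible contribution.

Let $T$ be the count of a nonconstant option $k$ after $n_1$ trials of the reduced rule. By optional stopping, the event $n'\ge n_1$ contributes at most $\mathbb E[(S_k(T)^2+C)/T^2]$ to its loss. By Theorem 1, or trivially if only one option remains, this is at most $\Sigma^2/n_1+O(n^{-2})+C\,\mathbb ET^{-2}$. Finally, $T\ge c\sqrt n$, and $\mathbb ET^{-1}\le C/n$ by Lemmas 1 and 2. □

## B. The limiting imbalance: proof of Lemma 7(b)

We use three classical facts about a random walk $U_r$ whose steps have a density and finite variance.

1. The standardized $U_r$ converges to the normal law in total variation [12].
2. If the drift is negative, then $\mathbb E\sup_{r\ge0}U_r=\sum_{r\ge1}r^{-1}\mathbb EU_r^+<\infty$ [3, Chapters VIII and X].
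3. If the drift is positive, the mean overshoot over a level tending to infinity converges to $\mathbb EU_1^2/(2\mathbb EU_1)-\sum_{r\ge1}r^{-1}\mathbb E(-U_r)^+$ [14, Chapter 2].

Let $G_1,\dots,G_K$ be independent walks with steps $((X_{jt}^\circ)^2-2)/\lambda_j$, under the limiting distributions. The *greedy chain* advances, at each step, a walk whose current value is largest. Its *state* is $\Pi$ applied to the vector of current values. Let $\pi_r$ be the law of the state after $r$ steps when all walks start at zero and ties are broken in a fixed order.

*The chain forgets its start.* Fix a level $l$. A walk below $l$ is not advanced while another is at or above $l$. So, whatever the tie-breaking, the chain passes through the configuration in which every walk is at its first value below $l$.

Consider any starting vector of norm at most $A$. By fact 1, for large fixed $t$, its walks can be coupled with those started at zero so that, with probability close to one, they agree from step $t$ on. Take $l$ below all values of both families up to step $t$. The two chains then reach the same configuration after the same number of steps, and this number is tight uniformly in the start. Afterwards there are almost surely no ties, so the chains agree. Hence the law after $r$ steps is within $\epsilon_r(A)$ of $\pi_r$ in total variation, where $\epsilon_r(A)\to0$ as $r\to\infty$.

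*Convergence of $\Gamma(n)$.* Fix $r$. Lemmas 3 and 5 give $\limsup_n\mathbb P(|\Gamma(n-r)|>A)\le C/A$, with $C$ independent of $r$. Apply (7) with $\theta$ arbitrarily small. Along subsequences, the last $r$ trials converge in law to $r$ steps of the greedy chain, started independently of the steps of the walks. So every limit law $\pi$ of $\Gamma(n)$ is within $C/A+\epsilon_r(A)$ of $\pi_r$. It follows that $\pi_r\to\pi$ and that $\Gamma(n)$ converges in law to $\pi$.

The variables $\Gamma(n)$ are uniformly integrable. Outside the event $G$ of Lemma 5, their contribution is $o(1)$ by (6) and Lemma 3. On $G$, (8)–(10) bound them in terms of maxima of walks with steps $\overline w(X_{j1})$. By the definition of a convergent sequence, for small $\theta$ and large $n$ these steps are stochastically dominated by a fixed variable with negative mean and finite variance. So fact 2 applies, and $\mathbb E\Gamma(n)$ converges to the mean of $\pi$.

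*The mean of $\pi$.* Start the chain at zero, and consider the moment when walk $j$ is about to make its $(t+1)$-th step. Let $O_{kj}(t)$ be the current value of walk $k$ minus $l_j(t)=\min_{s\le t}G_j(s)$. The state at this moment is $\Pi(O_{1j}(t),\dots,O_{Kj}(t))$.

The variable $O_{jj}(t)$ has the law of $\max_{s\le t}G_j(s)$. By fact 2, these variables are uniformly integrable and their means tend to $(\beta_j/2-\rho_j)/\lambda_j$.

For $k\ne j$, $O_{kj}(t)$ lies in $[-2/\lambda_k,0]$. When $l_j(t)<0$, walk $k$ is almost surely at its first value below $l_j(t)$. This level is independent of $G_k$ and tends to $-\infty$. By fact 3, $\mathbb EO_{kj}(t)\to-\rho_k/\lambda_k$.

Walk $j$ needs $(\lambda_j+o(1))|l|$ steps to pass below $l$. So it makes an asymptotic fraction $\lambda_j$ of all steps, almost surely. The averages of $\pi_0,\dots,\pi_{r-1}$ converge to $\pi$ and are uniformly integrable. The mean of $\pi$ is therefore $\Pi$ applied to the vector with coordinates
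$$\lambda_k\frac{\beta_k/2-\rho_k}{\lambda_k}-(1-\lambda_k)\frac{\rho_k}{\lambda_k}=h_k.\qquad\square$$

## C. Technical calculation for Lemma 9

Let $j=k$, $\lambda=\lambda_k$, $T=T_{kn}$ and $y\to\infty$. Only positions $s\le T$ contribute to $H_k(x)$. For such $s$, let $A_s$ be $n$ minus the number of selections of other options before the $s$-th selection of $k$. This is the largest count that $k$ can still reach. Put
$$B_s=A_s-T^{(s)}\ge0,\qquad a_s=\max\big(n-s(1-\lambda)/\lambda,\ \lambda n\big),\qquad S^{(s)}=S_k(T^{(s)})-X_{ks}.$$
Then $\hat\mu^{(s)}=(x+S^{(s)})/T^{(s)}$ and $|S^{(s)}|\le3S^*$. By Lemma 4, $|A_s-a_s|\le CZ_n$.

*Option $k$ receives almost all remaining trials.* After the replacement, $V_k(t)\ge x^2/8\ge c_1n$ for $t\ge\max(s,2)$. So the first alternative of Lemma 2 can occur only at some $t<s$, and then $\bar Z_n\ge c_2^4n^2$. In all cases,
$$n/T^{(s)}\le C(1+\bar\zeta).\tag{23}$$

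For $s\ge2$, the index of $k$ stays above $y/(8n)$ once $x$ is observed. Another option with count $t$ has index at most $(t+\bar Z_n)/t^2$. By (F2), it can then be selected only if
$$t\le J:=C(\sqrt n+n/y+\bar Z_n).$$
Its count is already at least $cs-CZ_n$ when $x$ is observed. Thus, for $s\ge2$, we have $B_s\le CJ$, and $B_s=0$ unless $s\le CJ$. Since $B_1\le n\le J^2$,
$$\frac1{n^2}\sum_{s\le T}B_s\le C\big(n^{-1}+y^{-2}+\bar\zeta^2\big).\tag{24}$$
We now treat the three terms of $(x+S^{(s)})^2$.

*The term $x^2$.* Let $U_m=n-m+T_{km}$. This sequence starts at $n$, ends at $T$, and decreases by one exactly when another option is selected. At the $s$-th selection of $k$ it equals $A_s$. Hence
$$\sum_{s\le T}A_s^{-2}=\sum_{m=1}^nU_m^{-2}-\sum_{i=T}^{n-1}i^{-2}.$$
Expand $U_m^{-2}$ around $u_m=n-(1-\lambda)m$. Lemma 6 bounds the expectation of the linear term. By Lemma 4, the remainder is at most $C\zeta^2(1+\zeta)^4/n^2$. So $\mathbb EU_m^{-2}=u_m^{-2}+O(\varepsilon/n^2)$. In the same way, $\mathbb ET^{-1}=1/(\lambda n)+O(\varepsilon/n)$.

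Further, $\sum_mu_m^{-2}=1/(\lambda n)+O(n^{-2})$ and $\sum_{i=T}^{n-1}i^{-2}=T^{-1}-n^{-1}+O(T^{-2})$. Consequently $\mathbb E\sum_{s\le T}A_s^{-2}=(1+O(\varepsilon))/n$. Since $0\le(T^{(s)})^{-2}-A_s^{-2}\le2B_s/(T^{(s)})^3$, (23) and (24) yield
$$x^2\,\mathbb E\sum_{s\le T}(T^{(s)})^{-2}=y+O(y\varepsilon+1/y).\tag{25}$$

*The cross term.* We have $|(T^{(s)})^{-2}-a_s^{-2}|\le C(Z_n+B_s)(1+\bar\zeta)^3/n^3$. By (24), Lemma 3 and the Cauchy–Schwarz inequality, replacing $T^{(s)}$ by $a_s$ in the denominators of $2x\,\mathbb E\sum_{s\le T}S^{(s)}/(T^{(s)})^2$ costs $O(\sqrt{y\varepsilon}+y^{-3/2})$.

Optional stopping in the modified run gives $\mathbb E[S^{(s)};s\le T]=\mathbb E[S_k(s-1);s\le T]$. The sum $\sum_{s\le\lambda n}a_s^{-2}S_k(s-1)$ has mean zero. Therefore
$$\Big|\mathbb E\sum_{s\le T}a_s^{-2}S_k(s-1)\Big|\le C\,\mathbb E[Z_nS^*]/n^2\le C\sqrt{\varepsilon/n}.$$
So the whole cross term is $O(\sqrt{y\varepsilon})+o(1)$.

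*The remaining term.* If $s/n\to\lambda u$ with $0<u<1$, the bounds above give $T^{(s)}/n\to1-(1-\lambda)u$ in probability. By (23), the argument of Case 1 applies and gives
$$\mathbb E\sum_{s\le T}\Big[\Big(\frac{S^{(s)}}{T^{(s)}}\Big)^2-\hat\mu_{kn}^2\Big]\to\lambda\int_0^1\Big(\frac\lambda{1-(1-\lambda)u}-1\Big)du=-\lambda-\frac{\lambda^2\log\lambda}{1-\lambda}.$$
The right-hand side is $-\lim_{y\to\infty}\phi_{kk}(y)$. Adding (25) and the cross term proves Case 3. □
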